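\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newcommand{\tr}{{\mathsf T}}
\newcommand{\D}{{\mathrm D}}
\newcommand{\Of}{{\mathrm O}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the Stationary Points of Observer-based Dynamic Linear Quadratic Control: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In observer-based linear quadratic regulation (LQR), the optimality conditions for the controller gain and the observer gain are coupled. Duan et al.\ recently showed that a stationary pair of gains satisfies two discrete-time Sylvester equations. This paper gives a short, self-contained proof. Stationarity is a single Sylvester equation for the block-diagonal matrix formed by the two gains, and substituting that equation into itself gives the two known equations. As in the original result, the initial correlation is positive definite, the output matrix has full row rank, and the estimation-error block of the value matrix, whose inverse appears in the equations, is nonsingular. The same argument proves the converse without a spectral condition, and it needs no rank condition on the input matrix. Under the usual controllability and observability assumptions, we also reprove the companion theorem on the optimal observer for the standard LQR gain.
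\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{inear} quadratic regulation (LQR) is a common benchmark for policy gradient methods. With full state feedback, these methods converge globally although the cost is nonconvex~\cite{fazel}. With output feedback, the stationary points depend on how the controller is parameterized, and describing them is the first step of a landscape analysis.

First-order conditions for static output feedback go back to Levine and Athans~\cite{levine}. For freely parameterized dynamic controllers, an observable stationary point of the LQR cost is unique when it exists~\cite{dlqr}. For linear quadratic Gaussian (LQG) control, minimal stationary points are globally optimal~\cite{tang}, and local minima are studied further in~\cite{zheng}. Under the observer-based parameterization, the LQG cost can have several stationary points~\cite{mohammadi}.

The closest work is that of Duan et al.~\cite{source} on \textbf{observer-based dynamic LQR} (\texttt{OD-LQR}). Their main result~\cite[Theorem 2]{source} says that a stationary pair $(K,L)$ satisfies two Sylvester equations of symmetric form. Their proof obtains each of the two gradients from an infinite recursion, expands each in blocks, solves for each gain, and performs two cross-substitutions. A later revision of~\cite{source} makes the hypothesis $S_{22}\succ0$ on the value matrix explicit, and states a converse under a spectral condition. Our statement numbers and our description of the proof refer to the April 2026 version.

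In this work, we treat $\Theta=\diag(K,L)$ as one unknown. The results are as follows.
\begin{enumerate}
\item When $S_{22}\succ0$, one differentiation shows that stationarity is the equation $\Theta=\Theta^\circ-\Phi\Theta\Psi$, where $\Phi$ and $\Psi$ are block off-diagonal. One substitution gives both Sylvester equations, whose coefficients are the blocks of $\Phi^2$ and $\Psi^2$. This also explains their symmetry (Theorem~\ref{thm.main}).
\item The spectra of $\Phi$ and $\Psi$ always lie in $(-1,1)$, so the substitution is reversible. Hence the converse needs no spectral condition. The rank condition on $B$ in~\cite{source} is not used either. Remark~\ref{rem.singular} covers singular $S_{22}$.
\item For controllable and observable systems, we reprove~\cite[Theorem 1]{source} on the standard observer, and give an exact test for stationarity of the standard pair (Theorem~\ref{thm.observer} and Proposition~\ref{prop.pair}).
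\end{enumerate}
All results assume a positive definite initial correlation and an output matrix of full row rank. No result of~\cite{source} is used in the proofs.

The tools are classical. Writing a structured controller as a block-diagonal static gain is standard~\cite{erwin}. Lemma~\ref{lem.gradient} is the gradient computation of~\cite{levine} for such a gain; a stacked gain with a projected gradient also appears in~\cite[Lemma 4]{dlqr}. Substituting a matrix equation into itself is Smith's squaring step~\cite{smith}, and the sign change that bounds the spectra is familiar from the block Jacobi method~\cite{varga}. Section~\ref{sec.standard} uses the comparison identity of policy iteration~\cite{hewer} and the classical expression for the extra cost of an observer~\cite{bongiorno}. Our contribution is to combine these tools so that the main theorem and its converse become one identity.

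Section~\ref{sec.problem} states the problem, Section~\ref{sec.main} contains the proofs, Section~\ref{sec.example} gives an exact example, and Section~\ref{sec.conclusion} concludes.

\textbf{Notations.} We write $\rho(\cdot)$ for the spectral radius, and $\succ$, $\succeq$ for the definite and semidefinite orders. A $2\times2$ block matrix $Z$ is split as $Z=Z_\D+Z_\Of$, where $Z_\D$ keeps the diagonal blocks and $Z_\Of$ keeps the off-diagonal blocks. Blocks may be rectangular.

\section{Problem Statement}
\label{sec.problem}

\subsection{Observer-based Linear Quadratic Control}

The plant and the controller are
\begin{equation}
\label{eq.system}
\begin{aligned}
x_{t+1}&=Ax_t+Bu_t, & y_t&=Cx_t,\\
\xi_{t+1}&=(A-BK-LC)\xi_t+Ly_t,\qquad & u_t&=-K\xi_t,
\end{aligned}
\end{equation}
with $x_t,\xi_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^d$. The gains range over the open sets
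\[
\mathbb K:=\{K:\rho(A-BK)<1\},\qquad \mathbb L:=\{L:\rho(A-LC)<1\}.
\]
Let $e_t:=x_t-\xi_t$ be the estimation error, let $z_t:=[x_t^\tr\ \ e_t^\tr]^\tr$, and let $Y:=\mathbb E[z_0z_0^\tr]$.

\begin{problem}[\texttt{OD-LQR}]
Over $(K,L)\in\mathbb K\times\mathbb L$, minimize
\[
J(K,L):=\mathbb E\sum_{t\ge0}\left(x_t^\tr Qx_t+u_t^\tr Ru_t\right)\quad\text{subject to \eqref{eq.system}}.
\]
\end{problem}

A pair is \emph{stationary} if $\nabla_KJ=0$ and $\nabla_LJ=0$. The following assumption is in force throughout.

\begin{assumption}
\label{ass.basic}
$Q\succeq0$, $R\succ0$, and $C$ has full row rank. The matrix $Y$ is fixed and positive definite.
\end{assumption}

\subsection{Cost Function with a Block-diagonal Gain}

Define
\[
\Theta:=\diag(K,L),\quad \bar A:=\diag(A,A),\quad \bar B:=\diag(B,I_n),\quad \bar R:=\diag(R,0_n),\quad
\bar C:=\begin{bmatrix}I_n&-I_n\\0&C\end{bmatrix}.
\]
Then $z_{t+1}=\hat Az_t$ and the stage cost is $z_t^\tr\hat Qz_t$, where
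\[
\hat A:=\bar A-\bar B\Theta\bar C=\begin{bmatrix}A-BK&BK\\0&A-LC\end{bmatrix},\qquad
\hat Q:=\diag(Q,0_n)+\bar C^\tr\Theta^\tr\bar R\Theta\bar C .
\]
Since $\rho(\hat A)<1$, the sums $S:=\sum_{t\ge0}(\hat A^\tr)^t\hat Q\hat A^t\succeq0$ and $\Omega:=\sum_{t\ge0}\hat A^tY(\hat A^\tr)^t\succ0$ converge, and $J=\Tr(SY)$. They are the unique solutions of
\begin{equation}
\label{eq.lyap}
S=\hat Q+\hat A^\tr S\hat A,\qquad \Omega=Y+\hat A\Omega\hat A^\tr .
\end{equation}
By Cramer's rule, they are smooth functions of the gains. We write $S_{ij}$, $\Omega_{ij}$ and $Y_{ij}$ for the $n\times n$ blocks, and abbreviate
\[
R_K:=R+B^\tr S_{11}B,\quad
\Sigma_{22}:=\Omega_{11}-\Omega_{12}-\Omega_{12}^\tr+\Omega_{22},\quad
\Gamma:=\Omega_{12}^\tr-\Omega_{22},\quad
\Lambda:=C\Omega_{22}C^\tr .
\]

\section{Gradients and Stationary Points}
\label{sec.main}

The first two subsections contain the whole proof of the main theorem. The third treats the separately designed gains.

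\subsection{The Joint Gradient}

The gradient is expressed through three matrices:
\begin{equation}
\label{eq.RWH}
\mathcal R:=\bar R+\bar B^\tr S\bar B=\begin{bmatrix}R_K&B^\tr S_{12}\\S_{12}^\tr B&S_{22}\end{bmatrix},\qquad
\mathcal W:=\bar C\Omega\bar C^\tr=\begin{bmatrix}\Sigma_{22}&\Gamma^\tr C^\tr\\C\Gamma&\Lambda\end{bmatrix},\qquad
\mathcal H:=\bar B^\tr S\bar A\Omega\bar C^\tr .
\end{equation}
We have $\mathcal W\succ0$, because $\bar C$ has full row rank. If $S_{22}\succ0$, then also $\mathcal R\succ0$. Indeed, the quadratic form of $\mathcal R$ at $(u,v)$ is at least $u^\tr Ru$, and it equals $v^\tr S_{22}v$ when $u=0$.

\begin{lemma}[Joint Gradient]
\label{lem.gradient}
On $\mathbb K\times\mathbb L$,
\begin{equation}
\label{eq.gradient}
\nabla J:=\diag(\nabla_KJ,\nabla_LJ)=2(\mathcal R\Theta\mathcal W-\mathcal H)_\D .
\end{equation}
\end{lemma}

\begin{proof}
Let a dot denote the derivative in a block-diagonal direction $\dot\Theta$. Using the second equation of~\eqref{eq.lyap}, and then the derivative of the first, we obtain
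\begin{align*}
\dot J=\Tr(\dot SY)&=\Tr\big((\dot S-\hat A^\tr\dot S\hat A)\Omega\big)\\
&=2\Tr\big(\bar C^\tr\dot\Theta^\tr(\bar R\Theta\bar C-\bar B^\tr S\hat A)\Omega\big)
=2\Tr\big(\dot\Theta^\tr(\mathcal R\Theta\mathcal W-\mathcal H)\big).\qedhere
\end{align*}
\end{proof}

\subsection{Structure of the Stationary Points}

The ``only if'' part of the following theorem is~\cite[Theorem 2]{source}, with the same coefficients.

\begin{theorem}
\label{thm.main}
Let Assumption~\ref{ass.basic} hold, and let $(K,L)\in\mathbb K\times\mathbb L$ have $S_{22}\succ0$. Then $(K,L)$ is stationary if and only if
\begin{equation}
\label{eq.sylvester}
K=G_K+R_K^{-1}MKN\Sigma_{22}^{-1},\qquad
L=G_L+S_{22}^{-1}ULV\Lambda^{-1},
\end{equation}
where the following coefficients are evaluated at $(K,L)$:
\begin{align*}
M&=B^\tr S_{12}S_{22}^{-1}S_{12}^\tr B, & U&=S_{12}^\tr BR_K^{-1}B^\tr S_{12},\\
N&=\Gamma^\tr C^\tr\Lambda^{-1}C\Gamma, & V&=C\Gamma\Sigma_{22}^{-1}\Gamma^\tr C^\tr,\\
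G_K&=K^\circ-R_K^{-1}B^\tr S_{12}L^\circ C\Gamma\Sigma_{22}^{-1}, &
G_L&=L^\circ-S_{22}^{-1}S_{12}^\tr BK^\circ\Gamma^\tr C^\tr\Lambda^{-1},\\
K^\circ&=R_K^{-1}B^\tr\big(S_{11}A+(S_{11}+S_{12})A\Gamma\Sigma_{22}^{-1}\big), &
L^\circ&=\big(A\Omega_{22}+S_{22}^{-1}S_{12}^\tr A\Omega_{12}\big)C^\tr\Lambda^{-1}.
\end{align*}
\end{theorem}

\begin{proof}
Put $\Phi:=\mathcal R_\D^{-1}\mathcal R_\Of$, $\Psi:=\mathcal W_\Of\mathcal W_\D^{-1}$ and $\Theta^\circ:=\mathcal R_\D^{-1}\mathcal H_\D\mathcal W_\D^{-1}$. Since $\Theta$ is block diagonal, $(\mathcal R\Theta\mathcal W)_\D=\mathcal R_\D\Theta\mathcal W_\D+\mathcal R_\Of\Theta\mathcal W_\Of$. Lemma~\ref{lem.gradient} therefore gives
\begin{equation}
\label{eq.single}
E:=\tfrac12\mathcal R_\D^{-1}(\nabla J)\mathcal W_\D^{-1}=\Theta+\Phi\Theta\Psi-\Theta^\circ,
\end{equation}
and hence
\begin{equation}
\label{eq.square}
E-\Phi E\Psi=\Theta-(\Theta^\circ-\Phi\Theta^\circ\Psi)-\Phi^2\Theta\Psi^2 .
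\end{equation}
The two diagonal blocks on the right are the residuals of~\eqref{eq.sylvester}. To see this, write out
\[
\Phi=\begin{bmatrix}0&R_K^{-1}B^\tr S_{12}\\S_{22}^{-1}S_{12}^\tr B&0\end{bmatrix},\quad
\Psi=\begin{bmatrix}0&\Gamma^\tr C^\tr\Lambda^{-1}\\C\Gamma\Sigma_{22}^{-1}&0\end{bmatrix},\quad
\Omega\bar C^\tr=\begin{bmatrix}\Sigma_{22}+\Gamma&\Omega_{12}C^\tr\\\Gamma&\Omega_{22}C^\tr\end{bmatrix},
\]
and read off $\Theta^\circ=\diag(K^\circ,L^\circ)$ and
\[
\Theta^\circ-\Phi\Theta^\circ\Psi=\diag(G_K,G_L),\quad
\Phi^2=\diag(R_K^{-1}M,\,S_{22}^{-1}U),\quad
\Psi^2=\diag(N\Sigma_{22}^{-1},\,V\Lambda^{-1}).
\]
Thus~\eqref{eq.sylvester} says exactly that $E=\Phi E\Psi$. At a stationary point $E=0$, so~\eqref{eq.sylvester} holds.

For the converse, let $Z\succ0$. Conjugation by $\diag(I,-I)$ gives $Z_\D-Z_\Of\succ0$, so $-I\prec Z_\D^{-1/2}Z_\Of Z_\D^{-1/2}\prec I$. For $Z=\mathcal R$ and $Z=\mathcal W$, the middle matrix is similar to $\Phi$ and to $\Psi$, respectively. Their spectra therefore lie in $(-1,1)$. Now $E=\Phi E\Psi$ implies $E=\Phi^kE\Psi^k\to0$ as $k\to\infty$, so $\nabla J=0$.
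\end{proof}

The proof shows that the eigenvalues of $R_K^{-1}M$, $N\Sigma_{22}^{-1}$, $S_{22}^{-1}U$ and $V\Lambda^{-1}$ lie in $[0,1)$. No product of two of them equals one, so the spectral condition discussed in~\cite{source} always holds. With its coefficients frozen, each equation in~\eqref{eq.sylvester} thus has exactly one solution. This does not make the stationary point unique, since the coefficients depend on the gains.

\begin{remark}[Singular $S_{22}$]
\label{rem.singular}
The hypothesis $S_{22}\succ0$ is needed to write~\eqref{eq.sylvester} at all, but the proof adapts when it fails. Let $\Pi$ be the orthogonal projector onto $\ker S_{22}$, and put
\[
\mathcal R':=\mathcal R+\diag(0,\Pi),\qquad \Theta':=\diag(K,(I-\Pi)L).
\]
Then $\mathcal R'\succ0$ by the argument after~\eqref{eq.RWH}. Since $S\succeq0$, we have $S_{12}\Pi=0$, and so $\mathcal R'\Theta'=\mathcal R\Theta$. The proof now applies to $\mathcal R'$ and $\Theta'$, with $S$ and $\Omega$ unchanged. Hence Theorem~\ref{thm.main} holds on all of $\mathbb K\times\mathbb L$ after three replacements in its formulas: $L$ by $(I-\Pi)L$, $S_{22}^{-1}$ by $(S_{22}+\Pi)^{-1}$, and $L^\circ$ by $(S_{22}+\Pi)^{-1}(S_{22}A\Omega_{22}+S_{12}^\tr A\Omega_{12})C^\tr\Lambda^{-1}$.
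\end{remark}

\subsection{Standard LQR Controller and Standard Observer}
\label{sec.standard}

This subsection also uses the remaining standing assumptions of~\cite{source}.

\begin{assumption}
\label{ass.ctrl}
The pair $(A,B)$ is controllable, and the pairs $(C,A)$ and $(Q^{1/2},A)$ are observable.
\end{assumption}

We use two textbook facts. First, if $X\succ0$ and $X-FXF^\tr\succ0$, then $\rho(F)<1$ (Lyapunov's theorem). Second, under Assumptions~\ref{ass.basic} and~\ref{ass.ctrl}, the Riccati equation
\begin{equation}
\label{eq.riccatiP}
P=Q+A^\tr PA-A^\tr PB(R+B^\tr PB)^{-1}B^\tr PA
\end{equation}
has a unique solution $P\succeq0$, and the standard LQR gain $K^\star:=R_\star^{-1}B^\tr PA$ lies in $\mathbb K$, where $R_\star:=R+B^\tr PB$~\cite{bertsekas}.

For $L\in\mathbb L$ and a symmetric matrix $W$, define
\[
A_L:=A-LC,\quad X_L:=\sum_{t\ge0}A_L^tY_{22}(A_L^\tr)^t=\Omega_{22},\quad
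D_L:=A_LX_LC^\tr,\quad O_L(W):=\sum_{t\ge0}(A_L^\tr)^tWA_L^t .
\]
The standard observer gain $L^\star$ is the minimizer of $\Tr X_L$. The next lemma is essentially~\cite[Proposition 3]{dlqr}; we include a proof to keep the paper self-contained.

\begin{lemma}[Standard Observer]
\label{lem.observer}
Under Assumptions~\ref{ass.basic} and~\ref{ass.ctrl}, $\Tr X_L$ has a unique minimizer $L^\star$ on $\mathbb L$. It is the only $L\in\mathbb L$ with $D_L=0$, and $X_L\succeq X_{L^\star}$ for all $L\in\mathbb L$. Moreover, $L^\star=AXC^\tr(CXC^\tr)^{-1}$, where $X$ is the unique positive definite solution of
\begin{equation}
\label{eq.riccatiX}
X=Y_{22}+AXA^\tr-AXC^\tr(CXC^\tr)^{-1}CXA^\tr .
\end{equation}
\end{lemma}

\begin{proof}
Let $L$ and $L'=L+\Delta$ lie in $\mathbb L$. Subtracting $X_L=Y_{22}+A_LX_LA_L^\tr$ from the same equation for $L'$ and iterating gives
\begin{equation}
\label{eq.compare}
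X_{L'}-X_L=\sum_{t\ge0}A_{L'}^t\big(\Delta CX_LC^\tr\Delta^\tr-D_L\Delta^\tr-\Delta D_L^\tr\big)(A_{L'}^\tr)^t .
\end{equation}
The terms of first order in $\Delta$ yield
\begin{equation}
\label{eq.gradX}
\nabla_L\Tr(WX_L)=-2\,O_L(W)D_L .
\end{equation}
If $D_L=0$, then~\eqref{eq.compare} gives $X_{L'}-X_L\succeq\Delta CX_LC^\tr\Delta^\tr\succeq0$, and the trace is positive unless $\Delta=0$. So any zero of $D_L$ is the unique minimizer.

To see that a zero exists, pick $L_0\in\mathbb L$, which is possible by observability. Consider all pairs $(L,X)$ with
\[
X=Y_{22}+A_LXA_L^\tr,\qquad X\succeq Y_{22},\qquad \Tr X\le\Tr X_{L_0}.
\]
This set is nonempty and closed. It is bounded because $A_LY_{22}A_L^\tr\preceq X$, $Y_{22}\succ0$, and $C$ has full row rank. By Lyapunov's theorem, its members have $L\in\mathbb L$ and $X=X_L$. Hence $\Tr X_L$ attains its minimum on $\mathbb L$. There $D_L=0$, by~\eqref{eq.gradX} and $O_L(I)\succeq I$.

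Finally, for $X\succ0$, the condition $A_LXC^\tr=0$ means $L=AXC^\tr(CXC^\tr)^{-1}$. For this $L$, equation~\eqref{eq.riccatiX} reads $X=Y_{22}+A_LXA_L^\tr$, which holds exactly when $L\in\mathbb L$ and $X=X_L$. So the positive definite solutions of~\eqref{eq.riccatiX} are the matrices $X_L$ with $D_L=0$.
\end{proof}

Let $\mathbb L_o$ be the set of $L\in\mathbb L$ for which $(K^\star,A-BK^\star-LC)$ is observable. The following result contains~\cite[Theorem 1]{source}.

\begin{theorem}
\label{thm.observer}
Under Assumptions~\ref{ass.basic} and~\ref{ass.ctrl}, $L^\star$ is a global minimizer, and hence a stationary point, of $J(K^\star,\cdot)$ on $\mathbb L$. Any stationary point of this function in $\mathbb L_o$ equals $L^\star$. In particular, there is none in $\mathbb L_o$ if $L^\star\notin\mathbb L_o$.
\end{theorem}

\begin{proof}
Completing the square with~\eqref{eq.riccatiP} gives
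\[
x_t^\tr Qx_t+u_t^\tr Ru_t=x_t^\tr Px_t-x_{t+1}^\tr Px_{t+1}+(u_t+K^\star x_t)^\tr R_\star(u_t+K^\star x_t).
\]
For $K=K^\star$, we have $u_t+K^\star x_t=K^\star A_L^te_0$. Summing over $t$, with $W_\star:=K^{\star\tr}R_\star K^\star$, we get
\begin{equation}
\label{eq.split}
S=\diag\big(P,O_L(W_\star)\big),\qquad J(K^\star,L)=\Tr(PY_{11})+\Tr(W_\star X_L).
\end{equation}
Since $X_L\succeq X_{L^\star}$, the gain $L^\star$ is a global minimizer.

The matrices $A-BK^\star-LC$ and $A_L$ agree on $\ker K^\star$. By the Hautus test, $L\in\mathbb L_o$ therefore means that $(K^\star,A_L)$ is observable, that is, $O_L(W_\star)\succ0$. If such an $L$ is stationary, then~\eqref{eq.gradX} gives $D_L=0$, so $L=L^\star$.
\end{proof}

It remains to ask whether $K^\star$ is stationary in return. The next proposition corresponds to~\cite[Propositions 2 and 3]{source}.

\begin{proposition}
\label{prop.pair}
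Let Assumptions~\ref{ass.basic} and~\ref{ass.ctrl} hold, and put $\Gamma_0:=Y_{12}^\tr-Y_{22}=\mathbb E[e_0\xi_0^\tr]$.
\begin{enumerate}
\item[a)] The pair $(K^\star,L^\star)$ is stationary if and only if $K^\star\sum_{t\ge0}A_{L^\star}^t\Gamma_0\big((A-BK^\star)^\tr\big)^t=0$.
\item[b)] Suppose that $\Gamma_0=0$ and that $(K,L)$ is stationary. If $L=L^\star$, or if $K=K^\star$ and $S_{22}\succ0$, then $(K,L)=(K^\star,L^\star)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $\Gamma=\sum_{t\ge0}\mathbb E[e_t\xi_t^\tr]$, $e_{t+1}=A_Le_t$ and $\xi_{t+1}=(A-BK)\xi_t+LCe_t$. Therefore
\[
\Gamma=\Gamma_0+A_L\Gamma(A-BK)^\tr+D_LL^\tr .
\]
At $L=L^\star$ the last term vanishes, so $\Gamma=\sum_{t\ge0}A_{L^\star}^t\Gamma_0((A-BK)^\tr)^t$. The first block of~\eqref{eq.gradient} is
\begin{equation}
\label{eq.gradK}
\tfrac12\nabla_KJ=(R_KK-B^\tr S_{11}A)\Sigma_{22}-B^\tr(S_{11}A+S_{12}A_L)\Gamma .
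\end{equation}
At $(K^\star,L^\star)$ this equals $-R_\star K^\star\Gamma$ by~\eqref{eq.split}, while $\nabla_LJ=0$ by Theorem~\ref{thm.observer}. This proves a).

For b), if $L=L^\star$, then $\Gamma=0$, and~\eqref{eq.gradK} gives $K=R_K^{-1}B^\tr S_{11}A$. The identity $S_{11}=Q+K^\tr RK+(A-BK)^\tr S_{11}(A-BK)$ from~\eqref{eq.lyap} then becomes~\eqref{eq.riccatiP}, so $S_{11}=P$ and $K=K^\star$. If instead $K=K^\star$ and $S_{22}=O_L(W_\star)\succ0$, then $L\in\mathbb L_o$, and Theorem~\ref{thm.observer} gives $L=L^\star$.
\end{proof}

\section{Example}
\label{sec.example}

The following scalar instance can be checked by hand. Take $A=B=C=Q=1$ and $R=2$. For the correlation $Y$ below and the gains $(K,L)=(1,\tfrac12)$, equations~\eqref{eq.lyap} give $S$ and $\Omega$:
\[
Y=\begin{bmatrix}6&4\\4&3\end{bmatrix},\qquad
S=\begin{bmatrix}3&-2\\-2&4\end{bmatrix},\qquad
\Omega=\begin{bmatrix}10&6\\6&4\end{bmatrix}.
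\]
It follows that
\[
\Phi=\begin{bmatrix}0&-2/5\\-1/2&0\end{bmatrix},\qquad
\Psi=\begin{bmatrix}0&1/2\\1&0\end{bmatrix},\qquad
\Theta^\circ=\diag(\tfrac45,\tfrac14).
\]
Then $E=0$ in~\eqref{eq.single}, so the pair is stationary. Its cost is $\Tr(SY)=14$. Here $\Phi^2=\tfrac15I$ and $\Psi^2=\tfrac12I$, and~\eqref{eq.sylvester} reads $K=\tfrac9{10}+\tfrac1{10}K$ and $L=\tfrac9{20}+\tfrac1{10}L$.

The separate design gives $P=2$ and $(K^\star,L^\star)=(\tfrac12,1)$, with cost $15$ by~\eqref{eq.split}. At that pair $\Gamma=\Gamma_0=1$ and $\nabla_KJ=-4$, so it is not stationary.

\section{Conclusion}
\label{sec.conclusion}

We have shown that the two Sylvester equations of \texttt{OD-LQR} arise by substituting one equation for $\diag(K,L)$ into itself. Under Assumption~\ref{ass.basic} and $S_{22}\succ0$, positive definiteness makes this step reversible, so the equations characterize the stationary points exactly. They remain first-order conditions, and do not by themselves decide which stationary points are global minimizers.

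\end{document}
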